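# Agent Envy-Free Item Pricing without Buyer Preselection: A Shortest-Path Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilò, Flammini, Monaco and Moscardelli (2022) showed that a seller who prices items individually gains nothing by excluding buyers, if the outcome is required to be agent envy-free. More precisely, for quasi-linear buyers with arbitrary valuations, an agent envy-free outcome for a subset of the buyers can be turned in polynomial time into one for all buyers without losing revenue. A separate construction does the same for social welfare. We give one short proof of both statements. Excluded buyers are admitted one at a time: the price of each bundle rises by a shortest-path distance, and bundles are then passed along a shortest path. The proof uses no linear programming, matching theory or Walrasian equilibria. It preserves both objectives simultaneously and, for $n$ buyers and $m$ items, needs at most $n^2$ value queries and $O(n^3+m)$ arithmetic operations. We also shorten the reductions behind two hardness results of the same paper for market envy-free outcomes.

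## 1. Introduction

A seller has indivisible items to price and allocate. The outcome is *agent envy-free* if no buyer would rather purchase another buyer's bundle, or nothing, at the posted prices. The requirement also protects buyers who receive nothing, so the seller may be tempted to *preselect* some buyers and keep the others out of the market.

**Example 1.** There are two items $a,b$ and three buyers, each of whom wants a single item. The values for $(a,b)$ are $(8,6)$ for buyer 1, $(1,3)$ for buyer 2 and $(7,2)$ for buyer 3. Exclude buyer 3, sell $a$ to buyer 1 at price 2, and sell $b$ to buyer 2 at price 1. Neither admitted buyer is envious, the revenue is 3 and the social welfare is 11. If buyer 3 enters, she envies both of them.

Bilò et al. (2022) proved that such envy can always be removed at no cost to the seller. This transformation theorem (their Theorems 16 and 17) is the central positive result of their paper, and we treat it as the main theorem.

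### 1.1 Our Contribution

We prove the transformation theorem in full, as Theorem 4. Valuations are arbitrary, not necessarily monotone, and items may receive different prices.

The proof rests on one observation. Envy-freeness says that each buyer's loss from switching to another bundle, or to the empty set, is non-negative. Treat these losses as arc lengths, and raise the price of each bundle by its distance to the empty set. By the triangle inequality, no envy arises. Moreover, every switch along a shortest path to the empty set now costs nothing. A newcomer can therefore take whichever bundle she likes best, while the displaced buyers move along such a path.

Bilò et al. also announce two hardness results for the stronger notion of *market* envy-freeness. One is $n^{1-\epsilon}$-inapproximability with single-minded buyers, and the other is NP-hardness of revenue maximization with one buyer (their Theorems 6 and 9). Section 4 reproves both with lighter reductions, independently of the main proof. We do not revisit their other results.

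#### 1.1.1 Comparison with the Previous Proof

The plan of raising prices and then shifting bundles along a chain of indifferent buyers comes from the revenue proof of Bilò et al. They characterize the raised prices by a maximality property, and must then argue that maximality forces a suitable chain to exist. Here the prices are given by an explicit formula, and the chain is the path that attains it. Table 1 lists what this removes.

| Task | Bilò et al. (2022) | This paper |
|---|---|---|
| Raising prices | Maximal solutions, computed by a linear program (Definition 12, Claim 13) | Add the distance to the empty set |
| Finding the chain | Lemmas 14 and 15, and a further perturbation argument by contradiction | Take a shortest path |
| Admitting the next buyer | Restore maximality by a second linear program | Repeat the same step |
| Social welfare | Separate proof, using the computation of Walrasian equilibria and the First Welfare Theorem | One identity, for the same outcome |

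Table 1: The two proofs of the transformation theorem.

### 1.2 Related Work

Once the bundles are fixed, the market is an assignment market (Shapley & Shubik, 1971), and our technique is classical in that setting. Updating potentials by distances and augmenting along a shortest path is the Hungarian method (Kuhn, 1955) in the form of Tomizawa (1971) and Edmonds and Karp (1972). Toroslu and Üçoluk (2007) study incremental assignment, and Demange and Gale (1985) show that the entry of buyers pushes equilibrium prices up. Path lengths are used as envy-eliminating payments by Aragones (1995) and Halpern and Shah (2019). Chains of indifferent buyers appear in Chen and Deng (2011) and Hsu et al. (2016). We claim no novelty for these tools. Our contribution is to show that one such step is the entire proof of the transformation theorem.

Two other constructions are close. Guruswami et al. (2005) compute Walrasian equilibria with reserve prices for unit-demand buyers. One could apply this to the sold bundles, with the old prices as reserves. That route needs the existence and computation of equilibria, and an argument that no bundle is left unsold. Feldman, Gravin and Lucier (2016) give an ascending auction for a different stability notion, which keeps allocated bundles allocated and calls a price-raising subroutine between rounds. Our proof needs neither an equilibrium theorem nor the analysis of an auction.

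In Section 4, the encoding of independent sets by single-minded buyers is standard (Lehmann, O'Callaghan, & Shoham, 2002) and is also the one used by Bilò et al. The single-buyer reduction follows their idea of forcing unit prices and giving a bonus to forbidden sets. Maehara et al. (2017) prove a related single-buyer hardness result for submodular valuations.

## 2. Model and Definitions

We use the model of Bilò et al. (2022).

### 2.1 Markets

A *market* $\Gamma=(N,M,(v_i)_{i\in N})$ has buyers $N=\{1,\dots,n\}$, a set $M$ of $m$ items, and valuations $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. A buyer is *single-minded* if exactly one set has non-zero value for her. For $S\subseteq N$, the submarket $\Gamma(S)$ has the same items and only the buyers in $S$.

### 2.2 Stable Outcomes

A *price vector* $\mathbf p$ gives each item a price in $\mathbb R_{\ge0}\cup\{\infty\}$. We write $p(T)$ for the total price of $T\subseteq M$, and $u_i(T,\mathbf p)=v_i(T)-p(T)$ for the utility of buyer $i$. An *outcome* $(\mathbf X,\mathbf p)$ consists of a price vector and pairwise disjoint, possibly empty, bundles $X_i$, one for each buyer. It is *individually rational* if $u_i(X_i,\mathbf p)\ge0$ for every buyer $i$. In that case all sold items have finite prices.

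**Definition 1.** *An individually rational outcome is **agent envy-free** if $u_i(X_i,\mathbf p)\ge u_i(X_j,\mathbf p)$ for all buyers $i,j$.*

**Definition 2.** *An outcome is **market envy-free** if $u_i(X_i,\mathbf p)\ge u_i(T,\mathbf p)$ for every buyer $i$ and every $T\subseteq M$.*

The sets of these outcomes are denoted by $\mathsf{AEF}(\Gamma)$ and $\mathsf{MEF}(\Gamma)$. Taking $T=\emptyset$ shows that market envy-free outcomes are individually rational.

### 2.3 Pricing Problems and Preselection

The *revenue* and the *social welfare* of an individually rational outcome are

$$\mathsf{REV}(\mathbf X,\mathbf p)=\sum_i p(X_i),\qquad \mathsf{SW}(\mathbf X)=\sum_i v_i(X_i)=\mathsf{REV}(\mathbf X,\mathbf p)+\sum_i u_i(X_i,\mathbf p).\tag{1}$$

Fix one objective and one stability notion. The *pricing problem* asks for a best stable outcome of $\Gamma$. The *buyer preselection problem* asks for a best stable outcome over all submarkets $\Gamma(S)$.

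### 2.4 Oracles

Valuations are accessed through oracles. A *value query* returns $v_i(T)$, and a *demand query* returns a set maximizing $u_i(\cdot,\mathbf p)$. For running times, values and finite input prices are rationals written in binary.

## 3. Results for Agent Envy-Free Outcomes

We first show how to admit one buyer.

**Lemma 3.** *Let $S\subset N$, $z\in N\setminus S$ and $(\mathbf X,\mathbf p)\in\mathsf{AEF}(\Gamma(S))$. There is an outcome $(\mathbf X',\mathbf p')\in\mathsf{AEF}(\Gamma(S\cup\{z\}))$ with the same non-empty bundles such that $\mathbf p'\ge\mathbf p$ and $\mathsf{SW}(\mathbf X')\ge\mathsf{SW}(\mathbf X)$.*

*Proof.* Put $X_0=\emptyset$ and $S_0=S\cup\{0\}$. Consider the directed graph on $S_0$ that has, for all $i\in S$ and $j\in S_0$, an arc $(i,j)$ of length

$$\ell(i,j)=u_i(X_i,\mathbf p)-u_i(X_j,\mathbf p).$$

These lengths are non-negative by envy-freeness and individual rationality. Let $d_j$ be the distance from $j$ to $0$. Note that $d_j=0$ whenever $X_j=\emptyset$, because then $j=0$ or $\ell(j,0)=0$.

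*Raise the prices.* Obtain $\mathbf p'$ by adding $d_j$ to the price of one item in each non-empty $X_j$. Then $p'(X_j)=p(X_j)+d_j$ for every $j\in S_0$. For all $i\in S$ and $j\in S_0$, the triangle inequality gives

$$u_i(X_i,\mathbf p')-u_i(X_j,\mathbf p')=\ell(i,j)+d_j-d_i\ \ge\ 0,\tag{2}$$

with equality if $(i,j)$ lies on a shortest path to $0$.

*Shift the bundles.* Choose $j\in S_0$ maximizing $u_z(X_j,\mathbf p')$, and a simple shortest path from $j$ to $0$ (with no arcs if $j=0$). Give $X_j$ to $z$, and give each buyer on the path the bundle of the next node. Everyone else keeps her bundle. In the resulting allocation $\mathbf X'$, each non-empty bundle again has exactly one owner.

By (2) and the choice of $j$, every buyer in $S\cup\{z\}$ now holds a bundle that is best for her, at prices $\mathbf p'$, among all $X_h$ with $h\in S_0$. These include $\emptyset$ and every allocated bundle, so $(\mathbf X',\mathbf p')\in\mathsf{AEF}(\Gamma(S\cup\{z\}))$. At prices $\mathbf p'$, the shift changes neither the revenue nor the utility of any buyer in $S$. Hence (1) gives $\mathsf{SW}(\mathbf X')-\mathsf{SW}(\mathbf X)=u_z(X_j,\mathbf p')\ge0$. $\square$

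The main theorem follows by repetition.

**Theorem 4.** *Let $\Gamma$ be a market with arbitrary valuations and let $S\subseteq N$. Given $\bar o\in\mathsf{AEF}(\Gamma(S))$, one can compute in polynomial time an outcome $o\in\mathsf{AEF}(\Gamma)$ such that*

$$\mathsf{REV}(o)\ge\mathsf{REV}(\bar o)\quad\text{and}\quad\mathsf{SW}(o)\ge\mathsf{SW}(\bar o).$$

*The computation uses at most $n^2$ value queries, no demand queries, and $O(n^3+m)$ additions, subtractions and comparisons.*

*Proof.* Apply Lemma 3 to the buyers of $N\setminus S$ in any order. The same items remain sold and no price falls, so the revenue never decreases. Neither does the social welfare.

The non-empty bundles never change and there are at most $n$ of them. So $n^2$ queries give all the values needed, and $O(m)$ additions give the initial bundle prices. Each of the at most $n$ rounds computes shortest paths to one node, in a graph with at most $n$ nodes and non-negative lengths. This takes $O(n^2)$ operations (Dijkstra, 1959).

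Finally, the numbers have polynomial length. They are integer multiples of $1/D$, where $D$ is the product of the denominators of the queried values and the finite input prices. They are also bounded by a constant times the largest queried value, since individual rationality keeps every bundle price below or at that value. $\square$

**Example 2.** Let us admit buyer 3 in Example 1. The lengths are $\ell(1,0)=6$, $\ell(1,2)=1$, $\ell(2,0)=2$ and $\ell(2,1)=3$. Thus $d_1=3$ and $d_2=2$, and the prices of $(a,b)$ rise from $(2,1)$ to $(5,3)$. Buyer 3 chooses $a$, which gives her utility 2. Along the shortest path $1\to2\to0$, buyer 1 moves to $b$ and buyer 2 moves to the empty set. The revenue rises from 3 to 8, and the social welfare from 11 to 13.

We also recover Corollary 18 of Bilò et al.

**Corollary 5.** *Under agent envy-freeness and for either objective, the pricing problem and the buyer preselection problem have the same optimal value. An $\alpha$-approximate solution of the latter can be converted in polynomial time into an $\alpha$-approximate solution of the former.*

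*Proof.* Choosing $S=N$ shows that preselection cannot lower the optimum. Theorem 4 gives the reverse inequality and the conversion. $\square$

## 4. Results for Market Envy-Free Outcomes

Both reductions in this section start from Independent Set. In both, value and demand queries can be answered in polynomial time.

### 4.1 Markets with Single-Minded Buyers

We use the following result of Zuckerman (2007): for every $\epsilon>0$, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm approximates the maximum independent set of $n$-vertex graphs within $n^{1-\epsilon}$. The only change from the reduction of Bilò et al. is the standard device of giving each buyer a private item. One fixed price vector then supports every independent set.

**Theorem 6.** *Let $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, the buyer preselection problem under market envy-freeness has no polynomial-time $n^{1-\epsilon}$-approximation for either objective, even when all buyers are single-minded.*

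*Proof.* Given a graph $G=(V,E)$, let the buyers be $V$ and the items be $V\cup E$. Let $T_i$ consist of vertex $i$ and its incident edges. Buyer $i$ values $T_i$ at 1 and every other set at 0. A demand query returns the better of $T_i$ and $\emptyset$.

Price every vertex at 1 and every edge at 0. Then no set gives any buyer positive utility, and $T_i$ gives buyer $i$ utility 0. So for every independent set $I$, selling $T_i$ to each $i\in I$ is market envy-free, with revenue and social welfare $|I|$.

Conversely, in any individually rational outcome of any submarket, the buyers $i$ who receive $T_i$ form an independent set, of size $\mathsf{SW}\ge\mathsf{REV}$. An $n^{1-\epsilon}$-approximation for either objective would thus give one for Independent Set. $\square$

### 4.2 Markets with a Unique Buyer

Deciding whether a graph has an independent set of a given size $k$ is NP-complete (Karp, 1972). We may assume $k\ge4$, since smaller $k$ can be handled by enumeration.

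**Theorem 7.** *Maximizing revenue under market envy-freeness is NP-hard, even for one buyer with a monotone valuation.*

*Proof.* Given a graph $G=(V,E)$ and $k\ge4$, let the items be $V$. Viewing edges as two-element sets, put

$$v(X)=\begin{cases}3&\text{if }X\in E,\\ \min\{|X|,k\}&\text{otherwise.}\end{cases}$$

This valuation is monotone. To answer a demand query, it suffices to compare the edges and the sets of the $t$ cheapest items, for $t=0,\dots,|V|$. We show that revenue at least $k$ is attainable if and only if $G$ has an independent set of size $k$.

Given such a set $I$, price its items at 1 and all others at $\infty$. Every subset of $I$ has utility 0, so selling $I$ is market envy-free and earns $k$.

Conversely, suppose that a market envy-free outcome sells $X$ with $p(X)\ge k$. Then $k\le p(X)\le v(X)\le k$, so $|X|\ge k$ and the buyer has utility 0. Hence no set has positive utility, which means that every item costs at least 1 and every edge at least 3. Since $p(X)=k$, every item of $X$ costs exactly 1. Therefore $X$ contains no edge. $\square$

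## 5. Final Remarks and Future Work

Lemma 3 never looks at buyers who have not yet been admitted. It can therefore be applied as buyers arrive, provided that bundles may be reassigned and prices raised.

The lemma does need the freedom to raise the prices of different bundles independently. It does not apply to multi-unit markets with one common item price, where preselection can improve both objectives by a factor arbitrarily close to 2 (Bilò et al., 2022, Claim 25). Their question of bounding the welfare gain from above in that model is not addressed here.
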